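\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm,booktabs}

\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prb}{\mathsf{P}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{o}_{\mathsf{P}}}
\newcommand{\Op}{\mathrm{O}_{\mathsf{P}}}

\title{\textbf{Iterated Trimmed 2SLS with an Unknown Error Distribution: Sharp Bounds on Standard Errors and Efficiency}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterated trimmed two stage least squares (2SLS) deletes observations whose residuals exceed $c$ estimated standard deviations, re-estimates, and repeats. Its theory takes the error density as known, and in practice the normal density is used. We ask what remains true when the procedure is tuned to the normal law but the errors, independent of the instruments, have an arbitrary law with finite variance. There are three findings. First, for almost every cut-off the estimator is asymptotically normal, unless the scale collapses to zero, which a bounded density rules out. Its true standard error is less than $A$ times the ordinary one computed from the trimmed sample, where $A$ depends only on $c$ and equals $1.97$ at $c = 1.96$. Second, its efficiency relative to full-sample 2SLS exceeds $A^{-2}$. Both statements cover skewed, multimodal and discrete errors when the first scale estimate is bias corrected like the later ones. Third, both constants are sharp, even among symmetric unimodal densities, and neither bound has an analogue for any fixed number of steps. The reason for the bounds is that re-estimating the scale moves the threshold away from any place where residuals are dense.

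\bigskip
\noindent
\textbf{JEL Classification:} C14, C26, C36. \\
\textbf{Keywords:} Trimmed 2SLS; Huber-skip estimator; Sigma clipping; Distribution-free inference; Relative efficiency.
\end{abstract}

\newpage
\section{Introduction}
Applied economists often check an instrumental variables estimate by deleting observations with large structural residuals and running 2SLS again. Jiao (2026) gives an asymptotic theory for this practice and recommends iterating it. Two ingredients of that theory are computed from the error density: a factor $\varsigma_c^2$ that corrects the variance estimate for trimming at the cut-off $c$, and a factor that corrects the standard errors. The density is therefore assumed known, \S 3.5 of that paper regards the assumption as unavoidable for its approach, and its application uses the normal density. A researcher who worries about outliers is, however, badly placed to assert normality. We ask how wrong the standard errors can be, and how much precision can be lost, when the procedure is tuned to the normal law and the errors follow some other law.

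One might expect that nothing can be said. The variance of the iterated estimator contains a factor $(1-\rho)^{-2}$, where $\rho$ is proportional to the error density at the two trimming points, and no moment condition controls a density at a point. But the trimming points are chosen by the iteration itself. Write
\begin{equation} \label{constants}
\kappa = \frac{c^2}{\varsigma_c^2} > 3, \qquad A = \frac{\kappa - 1}{\kappa - 3},
\end{equation}
with $\varsigma_c^2$ computed from the normal law. The feedback from observations crossing the threshold is $(\kappa-1)/2$ times as strong in the scale step as in the slope step. The threshold therefore cannot settle where $\rho > 2/(\kappa-1)$, so that $(1-\rho)^{-1}$ is at most $A$. Making this precise leads to three results.

First, for every error distribution with finite variance and almost every $c$, either the scale collapses to zero or the iterated estimator is asymptotically normal. In the second case its standard error lies between $1$ and $A$ times the one that a regression package prints for the trimmed sample. Near $c = 1.96$ it is thus enough to double the printed standard errors. No density needs to be known, estimated, or even to exist. A Hausman-type test that is valid without normality follows.

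Second, the efficiency relative to full-sample 2SLS exceeds $A^{-2}$, which is $0.258$ at $c = 1.96$. A finer bound increases with the share of the sample that is deleted.

Third, these constants cannot be improved, and they are a benefit of iterating. For the one-step estimator used in most applications, and for any other fixed number of steps, the worst-case efficiency is zero and no multiple of the printed standard error is valid. This reverses the ranking under normality, where one step is more efficient than many.

The bounds use only standard regression output, so they can be applied to published tables. We do this for the re-analysis of Acemoglu et al.\ (2019) in Jiao (2026).

The closest earlier work is the theory of iterated one-step Huber-skip estimators in Johansen and Nielsen (2013, 2016) and Jiao and Nielsen (2017), which Jiao (2026) carries over to instrumental variables. We borrow from it the idea of studying the iteration as a perturbed linear recursion, and the two feedback coefficients just mentioned already appear there. In that work the error density is smooth and agrees with the reference density, so the limiting threshold is fixed in advance and contraction has to come from the shape of the density. Ruppert and Carroll (1980) and Welsh and Ronchetti (2002) show how the density at the trimming points enters the variance of one-step estimators. Kaji (2019) dispenses with a known density by using the bootstrap, for trimming at fixed quantiles and with smooth positive densities. Chen and Bien (2020) correct for outlier removal by conditioning, under normal errors. Klooster and Nielsen (2025) show how inference with redescending M-estimators depends on the scale estimator under contamination. To our knowledge, no distribution-free bound on the standard error or the efficiency is known for the iterated procedure, even for least squares.

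Worst-case efficiency bounds go back to Hodges and Lehmann (1956). Bickel (1965) obtains one for the trimmed mean, whose influence function is monotone and whose variance involves no density. Among the location measures examined by Bickel and Lehmann (1975), only trimmed means and related averages of quantiles combine robustness with a guaranteed efficiency. The estimator studied here has such a guarantee although it rejects outliers outright.

Our proofs rest on the behaviour of the population windows of retained errors. For $\kappa \ge 3$ these are nested, and they widen as $c$ increases. The second fact reflects that the order of deletion is immaterial, as Dunagan and Vempala (2004) found for a related rule. Lebesgue's differentiation theorem then supplies all the smoothness that is needed, and the sign of the derivative in $c$ gives stability. Using monotonicity in a parameter in this way resembles the device of Struwe (1988), and inferring stability from monotone comparative statics is in the spirit of Echenique (2002). A recursion for the scale alone is studied for generalised Gaussian laws by Lacaux et al.\ (2014).

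In what follows, \S\ref{sec model} describes the model and the procedure, \S\ref{sec main} states the main results, and \S\ref{sec application} gives the illustration. \S\ref{sec windows} states the results on windows and \S\ref{sec conclusion} concludes. All proofs are in the appendices.

\section{Model and procedure} \label{sec model}

\subsection{Model}
The data $\{(y_i, x_i, z_i)\}_{i=1}^n$ satisfy
\begin{equation*}
y_i = \alpha + x_i'\beta + u_i, \qquad x_i = \Pi' z_i + r_i,
\end{equation*}
where $x_i$ and $z_i$ have dimensions $d_x$ and $d_z$. Both stages are estimated with a constant, so there is no loss in giving $z_i, u_i, r_i$ mean zero. Exogenous regressors are components of $z_i$ with zero first stage error, and least squares is the case $r_i = 0$. Put $\tilde{x}_i = \Pi' z_i$, $M_{zz} = \E z_i z_i'$, $M = \Pi' M_{zz} \Pi$ and $\sigma^2 = \E u_i^2$. We write $\F$ for both the law and the distribution function of $u_i$.

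\subsection{The iterated procedure}
Let $\varsigma_c^2$ be the variance of a standard normal variable conditioned to lie in $[-c, c]$. Set $\lambda = c/\varsigma_c$, so that $\kappa = \lambda^2$. The number $1/\kappa$ is the mean of $y^2$ under the density proportional to $\exp(-c^2y^2/2)$ on $[0,1]$, and its derivative in $c$ is $-c$ times the variance of $y^2$. Hence $c \mapsto \lambda$ is an increasing diffeomorphism from $(0,\infty)$ onto $(\sqrt{3}, \infty)$.

\begin{algorithm} \label{alg}
Choose $c > 0$ and $\lambda_0 \in \{\lambda, c\}$, and let $\lambda_m = \lambda$ for $m \ge 1$. \\
1. Let $S_0 = \{1, \ldots, n\}$ and $m = 0$. \\
2. Run both stages of 2SLS on $S_m$ to get $\widehat{\alpha}_m, \widehat{\beta}_m$. Let $\widehat{s}_m^2$ be the mean squared structural residual on $S_m$. \\
3. Let $S_{m+1} = \{ i \le n : |y_i - \widehat{\alpha}_m - x_i'\widehat{\beta}_m| \le \lambda_m \widehat{s}_m \}$. Increase $m$ by one and return to 2.
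\end{algorithm}

We call $\lambda_0 = \lambda$ the \emph{corrected start} and $\lambda_0 = c$ the \emph{uncorrected start}. Both are instances of Algorithm 2.1 in Jiao (2026), and the second is the Robustified 2SLS of that paper. Iterating with no bias correction at all, known as sigma clipping, is the corrected start with $\lambda$ read as the cut-off. It is covered whenever that cut-off exceeds $\sqrt{3}$.

Let $\widehat{p}_m = |S_m|/n$. The \emph{ordinary} variance estimate, which ignores the trimming, is $\widehat{V}_m = \widehat{s}_m^2 (\sum_{i \in S_m} \widehat{x}_i \widehat{x}_i')^{-1}$, where $\widehat{x}_i$ are the demeaned first stage fitted values on $S_m$.

The algorithm has a population counterpart. For a set $I$ with $\F(I) > 0$, let $\mu(I)$ and $s(I)$ be the mean and standard deviation of $u_i$ given $u_i \in I$. Define the \emph{windows} by
\begin{equation*}
\Phi_\ell(I) = [\mu(I) - \ell s(I),\, \mu(I) + \ell s(I)], \qquad W_0 = \R, \qquad W_{m+1} = \Phi_{\lambda_m}(W_m).
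\end{equation*}

\section{The main results} \label{sec main}

\subsection{Assumptions}
\begin{assumption} \label{ass}
Suppose \\
$(i)$ $(z_i, u_i, r_i)$ are i.i.d.\ with finite second moments, and $z_i$ is independent of $(u_i, r_i)$; \\
$(ii)$ $\sigma^2 > 0$, $M_{zz} > 0$ and $\operatorname{rank} \Pi = d_x$; \\
$(iii)$ either the corrected start is used, or the uncorrected start is used, $c > 1$ and $\F$ is symmetric.
\end{assumption}

Independence and symmetry are also assumed in Jiao (2026). The known density, the smoothness conditions and the higher moments used there are dropped. In particular, the law of $(u_i, r_i)$ may be a mixture containing a fixed share of outliers in the outcome and in the endogenous regressors.

\subsection{Asymptotics of Algorithm \ref{alg}}
Theorem \ref{thm windows} below shows that the windows converge to an interval $W = [t-k, t+k]$, and that $p = \F(W)$ is positive when $k > 0$. If $k = 0$ we say that the scale \emph{collapses}. Put $s = k/\lambda$.

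Call $w \in \R$ a \emph{smooth point} if
\begin{equation} \label{smooth point}
R_w(\eta, b) = \Prb(u_i \le w + \eta + r_i' b), \qquad \eta \in \R, \; b \in \R^{d_x},
\end{equation}
is differentiable at $(0,0)$. The derivative in $\eta$ is then $\dot{\F}(w)$, the derivative of $\F$ at $w$. When $k > 0$ and $t \pm k$ are smooth points, let $g = (\kappa-1)/2 > 1$ and
\begin{equation*}
\rho_\pm = \frac{k \dot{\F}(t \pm k)}{p}, \qquad \rho = \rho_+ + \rho_-, \qquad
J = \begin{pmatrix} (g+1)\rho_+ & (g-1)\rho_- \\ (g-1)\rho_+ & (g+1)\rho_- \end{pmatrix}.
\end{equation*}
The matrix $J$ is the derivative of $\Phi_\lambda$ at $W$, in terms of outward movements of the two endpoints. Call $c$ \emph{regular} if $k > 0$, no endpoint of any $W_m$ is an atom of $\F$, the points $t \pm k$ are smooth, and $J$ has spectral radius less than one. The first theorem shows that regularity need not be assumed.

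\begin{theorem} \label{thm regular}
Suppose Assumption \ref{ass} holds. Then \\
$(a)$ for Lebesgue almost every $c$, either the scale collapses or $c$ is regular; \\
$(b)$ if $c$ is regular, then $0 \le \rho < 2/(\kappa-1)$, that is, $1 \le (1-\rho)^{-1} < A$; \\
$(c)$ if $\F$ has a bounded density, the scale does not collapse for any $c$; \\
$(d)$ if the corrected start is used, all points are smooth, and $\dot{\F}$ is bounded and positive, then for every $c$ the spectral radius of $J$ is at most one, and $c$ is regular unless it equals one.
\end{theorem}

The next theorem gives the limit distribution. Throughout, $m_n$ is any sequence with $m_n/\log n \to \infty$.

\begin{theorem} \label{thm normal}
Suppose Assumption \ref{ass} holds and $c$ is regular. Then as $n \to \infty$, uniformly in $m \ge m_n$,
\begin{equation*}
n^{1/2}(\widehat{\beta}_m - \beta) = \frac{M^{-1}}{p(1-\rho)}\, n^{-1/2} \sum_{i=1}^n \tilde{x}_i (u_i - t) 1_{(u_i \in W)} + \op(1),
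\end{equation*}
while $\widehat{p}_m = p + \op(1)$ and $n\widehat{V}_m = p^{-1}s^2 M^{-1} + \op(1)$. The leading term converges in distribution to $\N\{0, (1-\rho)^{-2} p^{-1} s^2 M^{-1}\}$.
\end{theorem}

The theorem does not require the sets $S_m$ to stop changing. If they do stop, it covers the final estimate, because the statement is uniform in $m$. With skewed errors the intercept converges to $\alpha + t$, and the slopes remain consistent.

\subsection{Inference without a reference density}
Theorems \ref{thm regular} and \ref{thm normal} combine to give confidence intervals. They also give a comparison with full-sample 2SLS in the manner of Hausman (1978), whose null hypothesis is Assumption \ref{ass} and so does not include normality.

\begin{corollary} \label{cor inference}
Suppose Assumption \ref{ass} holds, $c$ is regular and $m = m_n$. Then \\
$(a)$ $(A^2 \widehat{V}_m)^{-1/2}(\widehat{\beta}_m - \beta) \overset{\mathsf{D}}{\to} \N(0, \tau I_{d_x})$, where $\tau = \{A(1-\rho)\}^{-2} < 1$; \\
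$(b)$ for some $0 \le \tau' < 1$,
\begin{equation*}
(\widehat{\beta}_m - \widehat{\beta}_0)' \{ \widehat{V}_0 + A(A - 2\widehat{p}_m)\widehat{V}_m \}^{-1} (\widehat{\beta}_m - \widehat{\beta}_0) \overset{\mathsf{D}}{\to} \tau' \chi^2_{d_x}.
\end{equation*}
\end{corollary}

Thus the usual critical values are conservative in both cases.

\begin{remark}
The exceptional cut-offs can be avoided by randomising. Draw $c$ uniformly from $[1.95, 1.97]$, independently of the data. On this range $\kappa > 5$, so $A < 2$. By Fatou's lemma, the corrected start with doubled ordinary standard errors then has at least nominal asymptotic coverage for every error law with a bounded density and finite variance.
\end{remark}

\subsection{Efficiency comparison}
Full-sample 2SLS has asymptotic variance $\sigma^2 M^{-1}$. The relative efficiency of the iterated estimator is therefore $\vartheta = (1-\rho)^2 p\, \sigma^2/s^2$.

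\begin{theorem} \label{thm efficiency}
Suppose Assumption \ref{ass} holds and $c$ is regular. Then
\begin{equation*}
\vartheta > A^{-2} p^{\,2 - \lambda_0^2}.
\end{equation*}
In particular $\vartheta > A^{-2}$ for the corrected start, and for the uncorrected start when $c \ge \sqrt{2}$.
\end{theorem}

The bound improves as more data are deleted, since heavy deletion occurs only when it removes a large part of the variance. With $c = 1.96$ and the corrected start, an iteration that deletes more than $36\%$ of the sample in the limit is necessarily more efficient than 2SLS. Table \ref{tab constants} lists the constants.

\begin{table}[ht]
\centering
\begin{tabular}{ccccccc}
\toprule
& & \multicolumn{2}{c}{True s.e.\ / ordinary s.e.} & \multicolumn{2}{c}{Efficiency} & Coverage \\
\cmidrule(lr){3-4} \cmidrule(lr){5-6} \cmidrule(lr){7-7}
$c$ & $\kappa$ & normal & worst, $A$ & normal & worst, $A^{-2}$ & worst \\
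\midrule
1.645 & 4.34 & 1.60 & 2.49 & 0.561 & 0.161 & 0.57 \\
1.960 & 5.06 & 1.32 & 1.97 & 0.721 & 0.258 & 0.68 \\
2.576 & 7.18 & 1.08 & 1.48 & 0.916 & 0.457 & 0.81 \\
\bottomrule
\end{tabular}
\caption{The iterated estimator under normal errors, and in the worst case over all laws for which $c$ is regular. The last column refers to the ordinary $95\%$ interval with no adjustment.}
\label{tab constants}
\end{table}

\subsection{Sharpness and the need to iterate}
In the next two theorems $c$, the start, $\Pi$ and the law of $z_i$ are fixed subject to Assumption \ref{ass}. The first stage error is $r_i = \gamma u_i + \nu_i$, where $\gamma$ is any vector and $\nu_i$ is independent of $u_i$ with any fixed centred law of finite variance.

\begin{theorem} \label{thm sharp}
For every $p \in (0,1)$ and $0 < \rho < 2/(\kappa-1)$ there is a bounded, symmetric, unimodal error density with compact support for which $c$ is regular, $p$ and $\rho$ take the given values, and $\vartheta \le (1-\rho)^2 p^{\,1 - 2/\rho}$.
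\end{theorem}

Letting $\rho \uparrow 2/(\kappa-1)$ shows that no multiplier smaller than $A$ is valid, even if it may depend on the retained share $p$. It also shows that for the corrected start Theorem \ref{thm efficiency} is sharp at every $p$. Letting $p \uparrow 1$ as well shows that $A^{-2}$ cannot be raised for either start.

The normal-theory adjustment of Jiao (2026, \S 3.5) multiplies $\widehat{V}_m$ by $\widehat{p}_m \iota$ for a constant $\iota$, which is $1.828$ at $c = 1.96$. The resulting $t$-statistic has limiting variance $\{(1-\rho)^2 p \iota\}^{-1}$. This is one under normality, but Theorem \ref{thm sharp} allows $p \downarrow 0$. Over symmetric unimodal laws the adjusted $95\%$ interval therefore has worst-case coverage zero, while the unadjusted one has worst-case coverage $68\%$.

\begin{theorem} \label{thm finite}
For every fixed $m \ge 1$ and $L > 0$ there is a smooth, positive, symmetric error density with normal tails such that $n^{1/2}(\widehat{\beta}_m - \beta)$ is asymptotically normal with variance exceeding both $L \sigma^2 M^{-1}$ and $L$ times the probability limit of $n\widehat{V}_m$.
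\end{theorem}

\begin{remark}
With the uncorrected start, the densities built for Theorem \ref{thm finite} have $W_m = [-c, c]$ for all $m \ge 1$ and arbitrarily large $\rho$. So the exceptional set in Theorem \ref{thm regular}$(a)$ can be non-empty. The same densities show that contraction at a prescribed threshold needs more than the tail condition cited for it in Jiao (2026, Remark 3.2).
\end{remark}

\section{Empirical illustration} \label{sec application}
Tables 5.1--5.3 of Jiao (2026) report full-sample and iterated estimates of the effect of democracy on log GDP per capita, with $c = 1.96$. The iteration deletes about $18\%$ of the observations, against $5\%$ under normality, so the normal calibration is in doubt. Table \ref{tab application} applies Corollary \ref{cor inference} to the published, rounded figures. This illustrates the arithmetic only: a dynamic panel with a binary treatment lies outside Assumption \ref{ass}, as it lies outside the assumptions of that paper.

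\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
& OLS & 2SLS \\
\midrule
Full-sample estimate (s.e.) & 0.787 (0.228) & 1.149 (0.607) \\
Iterated estimate (ordinary s.e.) & 0.142 (0.106) & 0.605 (0.271) \\
Retained share & 0.823 & 0.825 \\
$95\%$ interval, normal theory & $[-0.11, 0.40]$ & $[-0.05, 1.26]$ \\
Hausman $|t|$, normal theory & 9.42 & 3.10 \\
\midrule
$95\%$ interval, Corollary \ref{cor inference}$(a)$ & $[-0.27, 0.55]$ & $[-0.44, 1.65]$ \\
Hausman $|t|$, Corollary \ref{cor inference}$(b)$ & 2.65 & 0.84 \\
The same with $A$ replaced by $1$ & 3.05 & 0.96 \\
\bottomrule
\end{tabular}
\caption{The coefficient on democracy. The upper panel is taken from Jiao (2026).}
\label{tab application}
\end{table}

The last two rows bracket the statistic that would be obtained if $\rho$ were known. For OLS the two estimates differ significantly at every admissible value of $\rho$. For 2SLS they differ significantly at none, so that rejection depends on including normality in the null hypothesis.

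\section{Population windows and smooth points} \label{sec windows}
The two results of this section involve no sampling. Write $W_m = [w_m^-, w_m^+]$ and $W = [w^-, w^+]$.

\begin{theorem} \label{thm windows}
Suppose Assumption \ref{ass} holds. Then \\
$(a)$ the windows $W_1, W_2, \ldots$ have positive probability and form a monotone sequence, which is decreasing for the corrected start. They converge to a compact interval $W$. If $k > 0$ then $\F(W) > 0$, and if also $w^\pm$ are not atoms then $\Phi_\lambda(W) = W$; \\
$(b)$ if $\lambda < \lambda^\dagger$ and $W_m^\dagger$ are the windows for $\lambda^\dagger$, then $\Phi_{\lambda^\dagger}(W_m) \subset W_{m+1}^\dagger$ for $m \ge 1$. Consequently $\pm\{w^\pm(\lambda^\dagger) - w^\pm(\lambda)\} \ge (\lambda^\dagger - \lambda)\, k(\lambda)/\lambda$; \\
$(c)$ $s^2(W_m) \le \sigma^2\, \F(W_m)^{\lambda_0^2 - 1}$ for all $m$.
\end{theorem}

With endogenous regressors, an estimation error $b$ in the slope shifts the residual by a term $r_i'b$ that depends on $u_i$. This is why (\ref{smooth point}) involves the joint law. The required differentiability holds almost everywhere, whatever that law is.

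\begin{theorem} \label{thm smooth}
For any joint law of $(u_i, r_i)$ with $\E|r_i|^2 < \infty$, Lebesgue almost every $w \in \R$ is a smooth point.
\end{theorem}

\section{Conclusion and discussion} \label{sec conclusion}
The factor $\varsigma_c^2$ was introduced to make the variance estimate consistent under a known density. It has a second effect that does not depend on that density being right. It makes $\kappa$ exceed three, so the scale step loses stability before the slope step does, and the threshold can settle only where the slope is well determined. The outcome is a sharp, distribution-free bound on both the standard error and the loss of efficiency.

The results have limits. They are pointwise in the error law, and we make no claim of uniformity or of accuracy in small samples. They use strong instruments that are independent of the errors, so heteroskedasticity is excluded. We have not analysed the collapsed case, nor the uncorrected start with skewed errors. Finally, the bound has a price when the errors really are normal: at $c = 1.96$ the intervals are then about $50\%$ wider than necessary. Whether a suitably weighted scale step gives a similar guarantee under heteroskedasticity is open.

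\appendix
\section{A deletion inequality}

\begin{lemma} \label{lem deletion}
Let $\F(I) > 0$, $\ell > 1$ and $I \cap \Phi_\ell(I) \subset I^\dagger \subset I$. Then \\
$(a)$ $\F(I^\dagger) \ge (1 - \ell^{-2})\F(I)$ and $s^2(I^\dagger) \le s^2(I) \{\F(I^\dagger)/\F(I)\}^{\ell^2 - 1}$; \\
$(b)$ if $\ell \ge \sqrt{3}$, then $\Phi_\lambda(I^\dagger) \subset \Phi_\lambda(I)$ for every $\lambda \ge \sqrt{3}$.
\end{lemma}

\begin{proof}[\textnormal{\textbf{Proof of Lemma \ref{lem deletion}}}]
If $s(I) = 0$, no mass is deleted and there is nothing to prove. Otherwise let $Y$ have the law of $u_i$ given $u_i \in I$, and change location and scale so that $\mu(I) = 0$ and $s(I) = 1$. Write $\mu_\dagger = \mu(I^\dagger)$, $s_\dagger = s(I^\dagger)$ and $q = \Prb(Y \notin I^\dagger)$. Every deleted value has $|Y| > \ell$.

$(a)$ Chebyshev's inequality gives $q \le \ell^{-2}$. By Bernoulli's inequality,
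\begin{equation*}
s_\dagger^2 \le \E(Y^2 \mid Y \in I^\dagger) \le \frac{1 - \ell^2 q}{1 - q} \le (1-q)^{\ell^2 - 1}.
\end{equation*}

$(b)$ The two variables $Y^2 - 1 \pm 2Y/\sqrt{3} = (Y \pm \sqrt{3})(Y \mp 1/\sqrt{3})$ have mean zero and are non-negative when $|Y| \ge \sqrt{3}$. Their conditional means given $Y \in I^\dagger$ are therefore non-positive, so
\begin{equation*}
s_\dagger^2 \le \E(Y^2 \mid Y \in I^\dagger) \le 1 - 2|\mu_\dagger|/\sqrt{3} \le (1 - |\mu_\dagger|/\sqrt{3})^2.
\end{equation*}
The second inequality forces $|\mu_\dagger| \le \sqrt{3}/2$. Taking square roots gives $|\mu_\dagger| \le \sqrt{3}(1 - s_\dagger) \le \lambda(1 - s_\dagger)$, which is the stated inclusion.
\end{proof}

\section{Proofs of the results on windows and smooth points}

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{thm windows}}}]
All windows have positive probability by Chebyshev's inequality, because $\lambda_m > 1$.

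\emph{$1$. Monotonicity in $m$.} For the corrected start $W_1 \subset W_0$. If $W_{m+1} \subset W_m$, then Lemma \ref{lem deletion}$(b)$ with $I = W_m$ and $I^\dagger = W_{m+1}$ gives $W_{m+2} \subset W_{m+1}$. For the uncorrected start, symmetry gives $W_m = [-k_m, k_m]$ with $k_1 = c\sigma$ and $k_{m+1} = \lambda s([-k_m, k_m])$. The function $y \mapsto s^2([-y,y]) = \E(u_i^2 \mid |u_i| \le y)$ is non-decreasing and at most $\sigma^2$. Hence $k_m$ is monotone and bounded.

\emph{$2$. The limit.} In both cases the endpoints converge, so $\mu(W_m) \to t$ and $s(W_m) \to k/\lambda$. Suppose $k > 0$ and $\F(W) = 0$. Then $s^2(W_m) + \{\mu(W_m) - t\}^2 \ge k^2$ for every $m$, which in the limit contradicts $\lambda > 1$. So $\F(W) > 0$. If $w^\pm$ are not atoms, dominated convergence gives $\F(W_m) \to p$, $\mu(W) = t$ and $s(W) = k/\lambda$. This proves $(a)$.

\emph{$3$. Comparison for the corrected start.} Let $I_{m,j} = W_m \cap W_j^\dagger$. We show by induction on $m + j$ that $\F(I_{m,j}) > 0$ and
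\begin{equation} \label{double induction}
\Phi_\lambda(I_{m,j}) \subset W_{m+1}, \qquad \Phi_{\lambda^\dagger}(I_{m,j}) \subset W_{j+1}^\dagger.
\end{equation}
For $j = 0$ the first inclusion holds by definition. For $j \ge 1$ we have $I_{m,j} = I_{m,j-1} \cap W_j^\dagger$, and $W_j^\dagger \supset \Phi_{\lambda^\dagger}(I_{m,j-1})$ by the induction hypothesis. Lemma \ref{lem deletion} with $\ell = \lambda^\dagger$ gives $\F(I_{m,j}) > 0$ and $\Phi_\lambda(I_{m,j}) \subset \Phi_\lambda(I_{m,j-1}) \subset W_{m+1}$. The second inclusion follows by exchanging the roles of the two sequences.

Now suppose $W_m \subset W_m^\dagger$, as is true for $m = 0$. Then $I_{m,m} = W_m$, and (\ref{double induction}) gives $W_{m+1} \subset \Phi_{\lambda^\dagger}(W_m) \subset W_{m+1}^\dagger$. By induction this holds for all $m$.

\emph{$4$. Comparison for the uncorrected start.} We have $k_1 < k_1^\dagger$. If $k_m \le k_m^\dagger$, then $k_{m+1} \le \lambda^\dagger s([-k_m, k_m]) \le k_{m+1}^\dagger$ by item 1. For both starts, each endpoint of $W_{m+1}^\dagger$ thus lies at least $(\lambda^\dagger - \lambda)s(W_m)$ beyond that of $W_{m+1}$. Letting $m \to \infty$ completes $(b)$.

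\emph{$5$. The variance bound.} If the windows decrease, apply Lemma \ref{lem deletion}$(a)$ with $\ell = \lambda_0 \le \lambda$ at each step and multiply the inequalities. If they increase, then $W_m \supset \Phi_{\lambda_0}(\R)$, and one application with $I = \R$ suffices.
\end{proof}

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{thm smooth}}}]
Drop the index $i$ and write $d = d_x$. For $j \ge 0$ let $Q_j = [-2^j, 2^j)^d$ and $B_j = Q_{j+1} \setminus Q_j$.

\emph{$1$. The exceptional set.} Define the maximal functions
\begin{equation*}
\mathcal{M}_j(w) = \sup_{h > 0}\, (2h)^{-1} \Prb(|u - w| \le h,\, r \in B_j).
\end{equation*}
By the Hardy--Littlewood inequality for finite measures (Rudin, 1987, Theorem 7.4), the set where $\mathcal{M}_j > 2^{-3j/2}$ has Lebesgue measure at most $3 \cdot 2^{3j/2} \Prb(r \in B_j) \le 3 \cdot 2^{-j/2} \E|r|^2$. These bounds are summable. So for almost every $w$ there is $j_0$ with $\mathcal{M}_j(w) \le 2^{-3j/2}$ for all $j \ge j_0$.

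For each dyadic cube $D$ the function $\F_D(w) = \Prb(u \le w, r \in D)$ is monotone. So $\F$ and all the countably many $\F_D$ are differentiable at almost every $w$. Fix a $w$ with both properties, and let $N \ge j_0$ and $\epsilon = |\eta| + |b|$. Below, $C$ depends only on $d$ and $w$.

\emph{$2$. Large $r$.} On $\{r \in B_j\}$ the indicators of $u \le w + \eta + r'b$ and $u \le w$ can differ only if $|u - w| \le 2^{j+1} d^{1/2} \epsilon$. The contribution of $\{r \notin Q_N\}$ to $|R_w(\eta, b) - \F(w)|$ is therefore at most $\sum_{j \ge N} 2^{j+2} d^{1/2} \epsilon \mathcal{M}_j(w) \le C 2^{-N/2} \epsilon$.

\emph{$3$. Bounded $r$.} Partition $Q_N$ into dyadic cubes $D$ of side $2^{-N}$ and choose $r_D \in D$. Then $\Prb(u \le w + \eta + r'b, r \in D)$ lies between the two numbers $\F_D(w + \eta + r_D'b \mp d^{1/2} 2^{-N}|b|)$. Also $\sum_D \dot{\F}_D(w) \le \dot{\F}(w)$, since $\F - \sum_D \F_D$ is non-decreasing. With the linear form $L_N(\eta, b) = \sum_D \dot{\F}_D(w)(\eta + r_D'b)$, items 2 and 3 give
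\begin{equation*}
\limsup_{\epsilon \to 0}\, \epsilon^{-1} |R_w(\eta, b) - \F(w) - L_N(\eta, b)| \le C 2^{-N/2}.
\end{equation*}
By the triangle inequality the forms $L_N$ are a Cauchy sequence, and their limit is the derivative of $R_w$ at $(0,0)$.
\end{proof}

\section{Proofs of the main results}

\subsection{Regular cut-offs}

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{thm regular}}}]
We use $\lambda$ as the parameter. Null sets of $\lambda$ and of $c$ correspond.

\emph{$1$. The derivative of $\Phi_\lambda$.} Suppose $k > 0$ and $w^\pm$ are smooth points. They are then not atoms, so $\mu(W) = t$ and $s(W) = s$. Move the endpoints outward by $\xi_+$ and $\xi_-$, of either sign. For $j = 0, 1, 2$, the integral of $(u - t)^j$ over the interval changes by $\sum_\pm (\pm k)^j \dot{\F}(w^\pm)\xi_\pm + \mathrm{o}(|\xi|)$. To first order, the mean therefore changes by $\rho_+\xi_+ - \rho_-\xi_-$ and the variance by $k^{-1}(k^2 - s^2)(\rho_+\xi_+ + \rho_-\xi_-)$. As $k = \lambda s$, the half-width of the image under $\Phi_\lambda$ changes by $g(\rho_+\xi_+ + \rho_-\xi_-)$. The endpoints of the image thus move outward by $J\xi + \mathrm{o}(|\xi|)$.

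\emph{$2$. A set of full measure.} By Theorem \ref{thm windows}$(b)$, $k(\lambda)$ is non-decreasing. It suffices to treat a compact interval $\Lambda$ on which it is positive. By the same theorem there is $\epsilon > 0$ such that $|w^\pm(\lambda^\dagger) - w^\pm(\lambda)| \ge \epsilon|\lambda^\dagger - \lambda|$ on $\Lambda$. The functions $w^\pm$ thus have Lipschitz inverses on their ranges, so the preimage of a null set is null. By Theorem \ref{thm smooth}, both $w^\pm(\lambda)$ are smooth points for almost every $\lambda \in \Lambda$. Being monotone, $w^\pm$ are also differentiable almost everywhere.

For $\lambda \in \Lambda$ we have $s(W_m) > 0$ for all $m$, since otherwise all later windows would be a single point. By Theorem \ref{thm windows}$(b)$, and because $W_1 = [-\lambda_0\sigma, \lambda_0\sigma]$, each $w_m^\pm$ is strictly monotone on $\Lambda$. It therefore equals an atom for at most countably many $\lambda$. Let $\Lambda_0$ be the full-measure subset of $\Lambda$ that remains after removing all these exceptions.

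\emph{$3$. Stability.} On $\Lambda_0$ we have $w^\pm = \mu(W) \pm \lambda s(W)$. Differentiate at $\lambda \in \Lambda_0$ along a sequence in $\Lambda_0$, and put $\xi_\pm = \pm\, dw^\pm/d\lambda \ge 0$. Item 1 gives
\begin{equation*}
\xi = J\xi + s\,(1, 1)'.
\end{equation*}
Since $J$ has non-negative entries and $s > 0$, it follows that $\xi > 0$ and $J\xi < \xi$ componentwise. Thus $J$ has operator norm less than one for the vector norm $\max_\pm |v_\pm|/\xi_\pm$. This proves $(a)$.

\emph{$4$. The bound on $\rho$.} We have $J = \{ g (1,1)'(1,1) + (1,-1)'(1,-1) \} \operatorname{diag}(\rho_+, \rho_-)$. So $J$ has the same eigenvalues as the symmetric matrix $g v_1 v_1' + v_2 v_2'$, where $v_1 = (\rho_+^{1/2}, \rho_-^{1/2})'$ and $v_2 = (\rho_+^{1/2}, -\rho_-^{1/2})'$. The largest eigenvalue is at least $g|v_1|^2 = g\rho$. Regularity thus implies $g\rho < 1$, which is $(b)$.

\emph{$5$. No collapse.} Let the density be bounded by $B$, and write $s_m = s(W_m) > 0$ and $p_m = \F(W_m)$. Increasing windows cannot collapse. For decreasing windows, Lemma \ref{lem deletion}$(a)$ with $\ell = \lambda$ gives, for $m \ge 1$,
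\begin{equation*}
s_m^2 \le s_1^2 (p_m/p_1)^{\kappa - 1}, \qquad (1 - \kappa^{-1})p_m \le p_{m+1} \le 2\lambda B s_m.
\end{equation*}
Hence $s_m^2 \le C s_m^{\kappa - 1}$ with $C$ free of $m$. Since $\kappa > 3$, $s_m$ is bounded away from zero. This proves $(c)$.

\emph{$6$. Every cut-off.} Under the conditions of $(d)$ there are no atoms, and $k > 0$ by $(c)$. If $W_{m+1} \ne W_m$, positive mass is deleted, so $s_{m+1} < s_m$ by Lemma \ref{lem deletion}$(a)$, and then $W_{m+2} \ne W_{m+1}$. As $W_1 \ne W_0$, the vectors $\xi_m = (w_m^+ - w^+, w^- - w_m^-)'$ are non-negative and non-zero. They tend to zero, and $\xi_{m+1} = J\xi_m + \mathrm{o}(|\xi_m|)$ by item 1. The matrix $J$ has positive entries, so it has a positive left eigenvector $v$ for its spectral radius. Then $v'\xi_{m+1}/v'\xi_m$ is at most one and converges to the spectral radius.
\end{proof}

\subsection{Auxiliary results for one step}
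For $\theta = (b, a, h) \in \R^{d_x} \times \R \times [0, \infty)$, let $e_i = u_i - a - x_i'b$ and $v_i = 1_{(|e_i| \le h)}$. Denote by $\bar{e}, \bar{x}$ the sample means, and by $C_{ze}, C_{zx}, \ldots$ the sample covariances, over the observations with $v_i = 1$. Define
\begin{gather}
H_n = (C_{xz}C_{zz}^{-1}C_{zx})^{-1}C_{xz}C_{zz}^{-1}, \qquad \delta = H_n C_{ze}, \nonumber \\
T_n(\theta) = \big( b + \delta,\; a + \bar{e} - \bar{x}'\delta,\; \lambda(C_{ee} - 2\delta'C_{xe} + \delta'C_{xx}\delta)^{1/2} \big). \label{update}
\end{gather}
With $\widehat{\theta}_m = (\widehat{\beta}_m - \beta, \widehat{\alpha}_m - \alpha, \lambda_m\widehat{s}_m)$, Algorithm \ref{alg} is exactly the recursion $\widehat{\theta}_{m+1} = T_n(\widehat{\theta}_m)$. For an interval $I = [a_0 - h_0, a_0 + h_0]$ write $\theta_I = (0, a_0, h_0)$ and $\Delta = \theta - \theta_I$. We say that a statement holds \emph{locally} if it holds uniformly over $|\Delta| \le \epsilon_n$, for every sequence $\epsilon_n \downarrow 0$.

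We use two standard facts (van der Vaart and Wellner, 1996, \S\S 2.4--2.6, 2.10). Take a class of functions formed by finitely many sums and products of uniformly bounded VC-subgraph classes, and multiply it by a fixed function. The resulting class obeys the uniform law of large numbers if that function is integrable. If it is square integrable, the empirical process of the class is asymptotically equicontinuous in the $L^2$ metric.

\begin{lemma} \label{lem consistency}
Suppose $\F(I) > 0$ and the endpoints of $I$ are not atoms. Then locally, in probability, $n^{-1}\sum_{i=1}^n v_i \to \F(I)$, $C_{zz} \to M_{zz}$, $C_{zx} \to M_{zz}\Pi$, $H_n \to M^{-1}\Pi'$ and $T_n(\theta) \to \theta_{\Phi_\lambda(I)}$, while $\bar{x}$, $C_{xe}$ and $C_{xx}$ converge to constants.
\end{lemma}

\begin{proof}[\textnormal{\textbf{Proof of Lemma \ref{lem consistency}}}]
The $v_i$ are indicators of slabs, which form a VC class. The sample mean of $v_i$ times any product of at most two coordinates of $(z_i, x_i, u_i)$ thus converges to its expectation uniformly in $\theta$. By dominated convergence this expectation is continuous at $\theta_I$. At $\theta_I$ we have $v_i = 1_{(u_i \in I)}$, and conditionally on $u_i \in I$ the instrument keeps its law and remains independent of $(u_i, r_i)$. This gives the limits of $C_{zz}$ and $C_{zx}$, together with $C_{ze} \to 0$, $a + \bar{e} \to \mu(I)$ and $C_{ee} \to s^2(I)$. Insert these in (\ref{update}).
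\end{proof}

\begin{lemma} \label{lem expansion}
Suppose $\F(I) > 0$, $s(I) > 0$, $\mu(I) = a_0$, and $a_0 \pm h_0$ are smooth points. Let $\rho(I) = h_0\{\dot{\F}(a_0 + h_0) + \dot{\F}(a_0 - h_0)\}/\F(I)$. Then locally
\begin{equation*}
T_n(\theta) = \theta_{\Phi_\lambda(I)} + \Gamma\Delta + n^{-1/2}Z_n + (|\Delta| + n^{-1/2})\,\op(1), \qquad
\Gamma = \begin{pmatrix} \rho(I) I_{d_x} & 0 \\ \ast & \dot{\Phi} \end{pmatrix}.
\end{equation*}
Here $\Gamma$ is non-random, and $\dot{\Phi}$ is the derivative of $\Phi_\lambda$ at $I$ in terms of centre and half-width. The vector $Z_n = \Op(1)$ does not depend on $\theta$, and its first block is $\F(I)^{-1}M^{-1}n^{-1/2}\sum_{i=1}^n \tilde{x}_i(u_i - a_0)1_{(u_i \in I)}$.
\end{lemma}

\begin{proof}[\textnormal{\textbf{Proof of Lemma \ref{lem expansion}}}]
Drop the index $i$, and let $f_\theta = (1, e, e^2, z', ez')'v$. With $[e]_h = \max\{-h, \min(e, h)\}$ we have, for $j = 0, 1, 2$,
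\begin{equation} \label{split}
e^j v = [e]_h^j - h^j 1_{(e > h)} - (-h)^j 1_{(e < -h)}.
\end{equation}

\emph{$1$. The mean $\E f_\theta$ is differentiable at $\theta_I$.} Near $\theta_I$ the first term of (\ref{split}) is Lipschitz in $\theta$ with constant $C(1 + |x|)$. It is differentiable at $\theta_I$ unless $u = a_0 \pm h_0$, which has probability zero. Since $\E(1 + |z|)(1 + |x|) < \infty$, its products with $1$ and $z$ may be differentiated under the expectation.

For the second term, independence gives
\begin{equation*}
\Prb(e \le h \mid z) = R_{a_0 + h_0}\{ (a - a_0) + (h - h_0) + z'\Pi b,\; b \}.
\end{equation*}
The function $R_w$ is bounded and differentiable at the origin, so $|R_w(\eta, b) - \F(w)| \le C(|\eta| + |b|)$ for all arguments. We may therefore differentiate under the expectation again, with dominating function $C(1 + |z|)^2$. The third term is treated in the same way. Its strict inequality is immaterial, because $\Prb(u < w + \eta + r'b)$ lies between $R_w(\eta - \epsilon, b)$ and $R_w(\eta, b)$ for every $\epsilon > 0$.

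Since $\E z = 0$ and $z$ is independent of $(u, r)$, only the terms in $z'\Pi b$ survive multiplication by $z$. The three terms of (\ref{split}) with $j = 1$ give
\begin{align}
\E zev & = \{ -\F(I) + h_0\dot{\F}(a_0 + h_0) + h_0\dot{\F}(a_0 - h_0) \} M_{zz}\Pi b + \mathrm{o}(|\Delta|) \nonumber \\
& = -\F(I)\{1 - \rho(I)\}M_{zz}\Pi b + \mathrm{o}(|\Delta|). \label{score}
\end{align}

\emph{$2$. The empirical process.} For $\theta$ in a bounded set, $[e]_h$, the two indicators and the constants $h^j$ range over uniformly bounded VC-subgraph classes. Also $\theta \mapsto f_\theta$ is continuous in $L^2$ at $\theta_I$. Asymptotic equicontinuity gives, locally,
\begin{equation*}
n^{-1}\sum_{i=1}^n f_{\theta, i} = n^{-1}\sum_{i=1}^n f_{\theta_I, i} + (\E f_\theta - \E f_{\theta_I}) + \op(n^{-1/2}).
\end{equation*}
By the central limit theorem, the first term on the right differs by $\Op(n^{-1/2})$ from $\E f_{\theta_I} = \F(I)(1, 0, s^2(I), 0', 0')'$.

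\emph{$3$. The update.} The statistics $\bar{e}$, $C_{ee}$ and $C_{ze}$ are smooth functions of the sample mean of $f_\theta$. By items 1 and 2 they have linear expansions with remainder $(|\Delta| + n^{-1/2})\op(1)$. In $C_{ze}$ the product of the means of $z$ and $e$ is of second order, so (\ref{score}) gives
\begin{equation*}
C_{ze} = -\{1 - \rho(I)\}M_{zz}\Pi b + \frac{1}{n\F(I)}\sum_{i=1}^n z_i(u_i - a_0)1_{(u_i \in I)} + (|\Delta| + n^{-1/2})\op(1).
\end{equation*}
In particular $C_{ze}$ and $\delta$ are $(|\Delta| + n^{-1/2})\Op(1)$. In (\ref{update}) we may thus replace $H_n$, $\bar{x}$, $C_{xe}$ and $C_{xx}$ by their limits from Lemma \ref{lem consistency}. The square root can be expanded because $s(I) > 0$. This gives the stated expansion, including the first block of rows. Finally, $\delta$ has no linear term in $(a, h)$. The lower right block of $\Gamma$ is therefore the derivative in $(a, h)$ of the mean and of $\lambda$ times the standard deviation of $u$ given $|u - a| \le h$, which is $\dot{\Phi}$.
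\end{proof}

\subsection{Limit distribution, inference and efficiency}

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{thm normal}}}]
\emph{$1$. Finitely many steps.} Full-sample 2SLS is consistent, so $\widehat{\theta}_0 \to \theta_{W_1}$ in probability. No window has an atom at an endpoint, so Lemma \ref{lem consistency} and induction give $\widehat{\theta}_m \to \theta_{W_{m+1}}$ in probability for each fixed $m$.

\emph{$2$. An invariant ball.} Apply Lemma \ref{lem expansion} with $I = W = \Phi_\lambda(W)$. The matrix $\dot{\Phi}$ is similar to $J$, and $\rho < 1$ by Theorem \ref{thm regular}$(b)$. So $\Gamma$ has spectral radius less than one. Choose a vector norm whose operator norm satisfies $\|\Gamma\| < 1$, and fix $\omega$ with $\|\Gamma\| < \omega < 1$.

Let $0 < \epsilon < \omega - \|\Gamma\|$. The lemma holds for every sequence of radii tending to zero. Hence there is a fixed radius $\zeta > 0$ such that, for large $n$ and with probability at least $1 - \epsilon$,
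\begin{equation} \label{remainder}
\|T_n(\theta_W + \Delta) - \theta_W - \Gamma\Delta - n^{-1/2}Z_n\| \le \epsilon(\|\Delta\| + n^{-1/2}) \quad \text{for all } \|\Delta\| \le \zeta.
\end{equation}
Let $\Delta_m = \widehat{\theta}_m - \theta_W$, and choose $m_0$ with $\|\theta_{W_{m_0+1}} - \theta_W\| < \zeta$. With probability tending to one, $\|\Delta_{m_0}\| \le \zeta$ and $n^{-1/2}(\|Z_n\| + \epsilon) \le (1 - \omega)\zeta$. On these events (\ref{remainder}) shows by induction that $\|\Delta_m\| \le \zeta$ for all $m \ge m_0$.

\emph{$3$. Contraction.} Let $\Delta^\circ$ solve $\Delta^\circ = \Gamma\Delta^\circ + n^{-1/2}Z_n$, so that $\Delta^\circ = \Op(n^{-1/2})$. By (\ref{remainder}), $\|\Delta_{m+1} - \Delta^\circ\| \le \omega\|\Delta_m - \Delta^\circ\| + \epsilon(\|\Delta^\circ\| + n^{-1/2})$ for $m \ge m_0$. Iterating gives
\begin{equation*}
n^{1/2}\|\Delta_m - \Delta^\circ\| \le n^{1/2}\omega^{m - m_0}(\zeta + \|\Delta^\circ\|) + \frac{\epsilon}{1 - \omega}(n^{1/2}\|\Delta^\circ\| + 1).
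\end{equation*}
The first term vanishes uniformly in $m \ge m_n$. As $\epsilon$ is arbitrary, $\sup_{m \ge m_n} n^{1/2}\|\Delta_m - \Delta^\circ\| = \op(1)$. Since $\Gamma$ is block triangular, the first block of $n^{1/2}\Delta^\circ$ is that of $Z_n$ divided by $1 - \rho$. This is the stated expansion.

\emph{$4$. Variances.} The summands $\tilde{x}_i(u_i - t)1_{(u_i \in W)}$ are i.i.d.\ with mean zero and variance $ps^2M$, which gives the normal limit. Item 3 also applies with $m_n - 1$ in place of $m_n$, so $\widehat{\theta}_{m-1} \to \theta_W$ uniformly in $m \ge m_n$. Since $n\widehat{V}_m = \widehat{p}_m^{-1}\widehat{s}_m^2(C_{xz}C_{zz}^{-1}C_{zx})^{-1}$ with the covariances evaluated at $\widehat{\theta}_{m-1}$, Lemma \ref{lem consistency} gives the limits of $\widehat{p}_m$ and $n\widehat{V}_m$.
\end{proof}

\begin{proof}[\textnormal{\textbf{Proof of Corollary \ref{cor inference}}}]
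Part $(a)$ follows from Theorems \ref{thm regular}$(b)$ and \ref{thm normal}. For $(b)$, let $A_\rho = (1-\rho)^{-1}$ and subtract the usual expansion of full-sample 2SLS to get
\begin{equation*}
n^{1/2}(\widehat{\beta}_m - \widehat{\beta}_0) = M^{-1}n^{-1/2}\sum_{i=1}^n \tilde{x}_i\{ A_\rho\, p^{-1}(u_i - t)1_{(u_i \in W)} - u_i \} + \op(1).
\end{equation*}
Since $\E u_i(u_i - t)1_{(u_i \in W)} = ps^2$, the limit is normal with variance $Q(A_\rho)M^{-1}$, where $Q(y) = \sigma^2 + y(y - 2p)s^2/p$. The function $Q$ is strictly increasing for $y \ge p$, and $p \le 1 \le A_\rho < A$. Hence $0 \le Q(A_\rho) < Q(A)$. The matrix in braces in $(b)$, multiplied by $n$, converges to $Q(A)M^{-1}$. So $\tau' = Q(A_\rho)/Q(A)$.
\end{proof}

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{thm efficiency}}}]
Letting $m \to \infty$ in Theorem \ref{thm windows}$(c)$ gives $p\sigma^2/s^2 \ge p^{2 - \lambda_0^2}$. Theorem \ref{thm regular}$(b)$ gives $(1-\rho)^2 > A^{-2}$.
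\end{proof}

\subsection{The examples}
When $r_i = \gamma u_i + \nu_i$ and $b$ is small, $R_w(\eta, b) = \E\, \F\{(w + \eta + \nu_i'b)/(1 - \gamma'b)\}$. If the density is bounded, dominated convergence shows that every point at which $\F$ is differentiable is a smooth point.

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{thm sharp}}}]
Put $q_0 = \rho/(\rho + 2)$. The condition on $\rho$ says that $q_0 < 1/\kappa < 1/3$. Define $y_0 \in (0,1)$ and $y_1 > 1$ by
\begin{equation*}
y_0^{\rho + 2} = \frac{1/\kappa - q_0}{1/3 - q_0}, \qquad y_1 = p^{-1/\rho}.
\end{equation*}
Let $u_i$ be symmetric, with $\Prb(|u_i| \le y)$ equal to $p y_0^{\rho - 1}y$ on $[0, y_0]$ and to $py^\rho$ on $[y_0, y_1]$. Since $\rho < 1$, the density is bounded and non-increasing in $|y|$.

Let $q(y) = s^2([-y, y])/y^2$. Then $q = 1/3$ on $(0, y_0]$ and $q(y) = \sigma^2/y^2$ for $y \ge y_1$, while integration gives
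\begin{equation*}
q(y) = q_0 + (1/3 - q_0)(y_0/y)^{\rho + 2}, \qquad y_0 \le y \le y_1.
\end{equation*}
So $q$ is strictly decreasing beyond $y_0$, and $q(1) = 1/\kappa$. The half-widths of the windows follow the map $y \mapsto y\{\kappa q(y)\}^{1/2}$. This map is continuous and non-decreasing, and it lies above the diagonal on $(0,1)$ and below it on $(1, \infty)$. From either start, therefore, $W = [-1, 1]$.

We have $\F(W) = p$ and $\dot{\F}(\pm 1) = p\rho/2$, so $\rho_\pm = \rho/2$. The eigenvalues of $J$ are $g\rho$ and $\rho$, both less than one, so $c$ is regular. Finally, $\sigma^2 = y_1^2 q(y_1) \le y_1^2/\kappa = p^{-2/\rho}s^2$, which gives the bound on $\vartheta$.
\end{proof}

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{thm finite}}}]
Let $W_j = [-k_j, k_j]$ be the windows for standard normal errors. Choose $0 < \epsilon < k_m$ so that $(k_m - \epsilon, k_m + \epsilon)$ contains none of $k_1, \ldots, k_m$ other than those equal to $k_m$. Add to the normal density a smooth spike at $k_m$, of any prescribed height and with very small mass. On each of $(k_m - \epsilon, k_m)$ and $(k_m, k_m + \epsilon)$, restore the integrals of $1$ and $y^2$ by adding a linear combination of two fixed smooth non-negative bumps supported on disjoint subintervals. The coefficients tend to zero with the mass of the spike, so the density stays positive. Make the mirror-image change on the negative axis.

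This leaves $\sigma^2$ unchanged, and also $W_j$, $\F(W_j)$ and $s(W_j)$ for $j \le m$. By Lemma \ref{lem consistency} the probability limit of $n\widehat{V}_m$ is unchanged. Each $\rho(W_j)$ keeps its positive value if $k_j \ne k_m$, and is as large as we please if $k_j = k_m$.

Since $\E u_i^4 < \infty$, we have $\widehat{\theta}_0 - \theta_{W_1} = \Op(n^{-1/2})$. Applying Lemma \ref{lem expansion} successively at $W_1, \ldots, W_m$ gives $\widehat{\theta}_j - \theta_{W_{j+1}} = \Op(n^{-1/2})$ and
\begin{equation*}
n^{1/2}(\widehat{\beta}_j - \beta) = M^{-1}n^{-1/2}\sum_{i=1}^n \tilde{x}_i\phi_j(u_i) + \op(1),
\end{equation*}
where $\phi_0(y) = y$ and $\phi_j(y) = \rho(W_j)\phi_{j-1}(y) + y1_{(y \in W_j)}/\F(W_j)$. Every term has the sign of $y$. The asymptotic variance $\E\phi_m^2(u_i)M^{-1}$ is therefore at least $\sigma^2\{\prod_{j=1}^m \rho(W_j)\}^2M^{-1}$, which can be made arbitrarily large.
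\end{proof}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}
\small

Acemoglu, D., Naidu, S., Restrepo, P. and Robinson, J. A. (2019). Democracy does cause growth. \emph{Journal of Political Economy} 127, 47--100.

Bickel, P. J. (1965). On some robust estimates of location. \emph{Annals of Mathematical Statistics} 36, 847--858.

Bickel, P. J. and Lehmann, E. L. (1975). Descriptive statistics for nonparametric models II. Location. \emph{Annals of Statistics} 3, 1045--1069.

Chen, S. and Bien, J. (2020). Valid inference corrected for outlier removal. \emph{Journal of Computational and Graphical Statistics} 29, 323--334.

Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. \emph{Journal of Computer and System Sciences} 68, 335--373.

Echenique, F. (2002). Comparative statics by adaptive dynamics and the correspondence principle. \emph{Econometrica} 70, 833--844.

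Hausman, J. A. (1978). Specification tests in econometrics. \emph{Econometrica} 46, 1251--1271.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. \emph{Annals of Mathematical Statistics} 27, 324--335.

Jiao, X. (2026). A simple robust procedure in instrumental variables regression. arXiv:2607.26960.

Jiao, X. and Nielsen, B. (2017). Asymptotic analysis of iterated 1-step Huber-skip M-estimators with varying cut-offs. In \emph{Analytical Methods in Statistics}, Springer Proceedings in Mathematics \& Statistics 193. Springer.

Johansen, S. and Nielsen, B. (2013). Outlier detection in regression using an iterated one-step approximation to the Huber-skip estimator. \emph{Econometrics} 1, 53--70.

Johansen, S. and Nielsen, B. (2016). Asymptotic theory of outlier detection algorithms for linear time series regression models. \emph{Scandinavian Journal of Statistics} 43, 321--348.

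Kaji, T. (2019). Asymptotic theory of $L$-statistics and integrable empirical processes. arXiv:1910.07572.

Klooster, J. and Nielsen, B. (2025). On (in)consistency of M-estimators under contamination. arXiv:2502.09145.

Lacaux, C., Muller-Gueudin, A., Ranta, R. and Tindel, S. (2014). Convergence and performance of the peeling wavelet denoising algorithm. \emph{Metrika} 77, 509--537.

Rudin, W. (1987). \emph{Real and Complex Analysis}, 3rd edition. McGraw-Hill.

Ruppert, D. and Carroll, R. J. (1980). Trimmed least squares estimation in the linear model. \emph{Journal of the American Statistical Association} 75, 828--838.

Struwe, M. (1988). The existence of surfaces of constant mean curvature with free boundaries. \emph{Acta Mathematica} 160, 19--64.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Welsh, A. H. and Ronchetti, E. (2002). A journey in single steps: robust one-step M-estimation in linear regression. \emph{Journal of Statistical Planning and Inference} 103, 287--310.

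\endgroup

\end{document}
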